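\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bf A Short Proof of the EFX Welfare Dichotomy\\ with Few Surplus Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim, Neoh, and Teh established a complexity dichotomy for envy-freeness up to any good (EFX) when $n$ agents with additive valuations share $n+c$ goods, for a fixed $c\le3$. Deciding whether an EFX allocation attains the maximum $p$-mean welfare, and computing an EFX allocation of largest $p$-mean welfare, are NP-hard for every fixed $p\in(0,1]$ and polynomial-time solvable for every fixed $p\le0$. We give a short proof of the full dichotomy, for EFX and for its stronger variant EFX$_0$. For $p\le0$, we choose the bundles before their owners, so that one matching routine handles every case. For $p>0$, one reduction and one inequality handle both problems and every $c$, and yield strong NP-hardness. We also prove the one existence statement that we need. For non-integer $p<0$, our running times, like the original ones, assume that sums of $p$-th powers can be compared exactly. We show that removing this assumption would settle the sum-of-square-roots problem.
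\end{abstract}

\section{Introduction}
When indivisible goods are divided among agents, some envy may be unavoidable. \emph{Envy-freeness up to any good} (EFX) permits envy only if it vanishes whichever good is taken out of the envied bundle \citep{CKM19}. Proving that this requirement can be met is notoriously difficult. It can always be met, however, when there are \emph{few surplus items}, that is, when the number of goods $m$ exceeds the number of agents $n$ by at most three \citep{Mahara24}.

\citet{LNT26} asked how EFX interacts with welfare in this setting. They measured welfare by the $p$-mean of the utilities, which ranges from the utilitarian objective ($p=1$) through the Nash objective ($p=0$) to the egalitarian one ($p=-\infty$). They studied two problems. The \emph{compatibility} problem asks whether some welfare-maximizing allocation is EFX. The \emph{optimization} problem asks for the best EFX allocation. Their main result, Theorems~3.1, 3.2, and 3.4--3.6 of their paper, is that both problems are NP-hard for $p\in(0,1]$ and tractable for $p\le0$.

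That result is obtained through five separate proofs. The algorithms divide the agents into ``heavy'' and ``light'' ones, guess the heavy agents together with their bundles, and characterize the EFX completions of each guess. The cases $m<n$ and $m=n$ have their own arguments. The hardness proofs use two constructions, each with its own auxiliary goods, an exchange argument, and an additional step for $m<n$. We show that none of these distinctions is needed.

\subsection{Our Contributions}
In Section~\ref{sec:main}, we recover the dichotomy for additive valuations and every fixed integer $c=m-n\le3$, under both standard versions of EFX. Running times follow the arithmetic convention of Section~\ref{sec:prelims}.

For $p\le0$, we fix \emph{all} the bundles and \emph{none} of their owners. Whether an agent is treated fairly then depends only on the bundle she receives, so the EFX allocations are the perfect matchings of a bipartite graph. One routine thus covers both problems and all values of $c$. It also supplies a step that the original proof leaves out: when every EFX allocation has welfare zero, that proof outputs an arbitrary one without saying how to find it in polynomial time.

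For $p\in(0,1]$, we use a single instance, in which $c$ affects only the number of agents who value nothing. A tangent-line inequality replaces the exchange argument and also certifies optimality. The conclusion is strong NP-hardness, whereas the original reductions give weak NP-hardness.

In Section~\ref{sec:other}, the same routine gives the two algorithmic extensions of \citet{LNT26} in a few lines. Their results on the price of EFX and on Pareto-optimality are separate from the dichotomy, and we do not treat them.

The only outside facts used in our proofs of these theorems are the strong NP-hardness of \textsc{3-Partition} and the polynomial-time solvability of weighted bipartite matching.

\subsection{Related Work}
Several ingredients of our proof come from earlier work, which we record here.

\paragraph{Few surplus items.}
EFX existence was proved for $m\le n+2$ by \citet{AMN20} and for $m\le n+3$ by \citet{Mahara24}. \citet{LNT26} use the latter theorem as a black box. We could do the same, but we include a direct proof so that no part of the argument is hidden. It follows Mahara's strategy of letting one low-priority agent lose utility in return for choosing her bundle. It also uses the envy graph of \citet{LMMS04}, the minimal envied sets and path exchanges of \citet{CKMS21}, and the perturbation and lexicographic potential of \citet{CGM24}.

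\paragraph{Welfare maximization under fairness constraints.}
\citet[Theorem~4.1, Remark~4.2, and Corollary~4.3 of the arXiv version]{AHMS23} proved both problems strongly NP-hard for $p=1$ with no bound on the surplus. Our instance is theirs, with one agent's values scaled up and with zero-valuation agents added. Both adjustments also appear in \citet{LNT26}. What we add is the shorter analysis and the observation that no other gadget is required.

\paragraph{Matching agents to bundles.}
A bipartite graph recording which bundles are EFX-feasible for which agents was used by \citet{CGH19}. Guessing bundles and then matching them to agents is a known technique for envy-freeness \citep{DEGGI25,IJP26}. We apply it in place of the heavy and light agents of \citet{LNT26}, while keeping their insight that a small surplus leaves only polynomially many guesses when $p\le0$.

\section{Preliminaries}\label{sec:prelims}
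An instance has a set $N=\{1,\dots,n\}$ of agents and a set $G$ of $m=n+c\ge1$ goods, where $c$ may be negative. Agent $i$ has a rational value $v_i(g)\ge0$ for each good $g$, and values a bundle $S\subseteq G$ at $v_i(S)=\sum_{g\in S}v_i(g)$. A \emph{partial allocation} $\mathcal A=(A_1,\dots,A_n)$ gives the agents disjoint bundles. It is an \emph{allocation} if these bundles cover $G$.

\begin{definition}[EFX and EFX$_0$]
A partial allocation $\mathcal A$ is \emph{EFX$_0$} if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j\in N$ and $g\in A_j$. It is \emph{EFX} if this inequality holds whenever, in addition, $v_i(g)>0$.
\end{definition}

Thus EFX$_0$ implies EFX. Throughout, \emph{fair} stands for either one of these two notions, fixed in advance.

\begin{definition}[$p$-mean welfare]
For real $p\le1$ with $p\ne0$, let
\[
W_p(\mathcal A)=\Big(\frac1n\sum_{i\in N}v_i(A_i)^p\Big)^{1/p}.
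\]
Let $W_0$ be the geometric mean of the utilities and $W_{-\infty}$ their minimum. The range $p\le0$ includes $-\infty$, and in this range $W_p(\mathcal A)=0$ as soon as one utility is zero. An allocation is \emph{globally optimal} if it maximizes $W_p$ over all allocations.
\end{definition}

\begin{definition}[Spread allocation]
An allocation is \emph{spread} if it has $\min\{m,n\}$ nonempty bundles, which is the largest number possible.
\end{definition}

\paragraph{Arithmetic convention.}
A maximum-weight perfect matching in a bipartite graph can be found by successive shortest augmenting paths \citep[Chapter~17]{Schrijver03}. With the Bellman--Ford method, this takes polynomially many steps and accesses the weights only by comparing sums of polynomially many of them. Up to sign, our weights are $p$-th powers of rationals, or logarithms of rationals when $p=0$. For integer $p$, each comparison is therefore between two sums or two products of rationals. In this case, and for $p=-\infty$, our algorithms use polynomially many bit operations.

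For non-integer real $p$, we count an exact comparison of two such sums as one step. \citet{LNT26} need the same comparisons, and assert without proof that polynomial precision suffices. Example~\ref{ex:sqrt} explains why we state this as a convention instead. The hardness results do not depend on it.

\section{EFX + $p$-Mean Welfare Maximization}\label{sec:main}
We state the dichotomy for each of the two problems in turn. The two theorems share their proofs, which are given in Appendix~\ref{app:main}.

\subsection{Compatibility with Global $p$-Mean Optimality}
The first theorem contains Theorems~3.1, 3.2, and 3.4 of \citet{LNT26}.

\begin{theorem}\label{thm:compat}
Fix an integer $c\le3$, and consider instances with $m=n+c$.
\begin{enumerate}[(i)]
\item For every fixed $p\in(0,1]$, deciding whether some globally optimal allocation is fair is strongly NP-hard.
\item For every fixed $p\le0$, one can find a fair, globally optimal allocation, or determine that there is none, in polynomial time (under the arithmetic convention). If $m\le n$, such an allocation always exists.
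\end{enumerate}
\end{theorem}

Intuitively, the two ranges differ in how they treat empty bundles. When $p>0$, an agent who values nothing affects neither fairness nor the ranking of allocations, so we can lower the surplus at will by adding such agents. When $p\le0$, an empty bundle makes the welfare zero. Only spread allocations then matter, and their bundles can be formed in polynomially many ways.

The next example shows that the arithmetic convention reflects the problem itself, even when $m=n$. \citet{NE26} make a related observation for a threshold version of $p$-mean welfare maximization.

\begin{example}\label{ex:sqrt}
Let $p=-1/2$, and let $d_1,\dots,d_n,K$ be positive integers with $n\ge2$. There are $n$ goods. Agent $i$ values $g_i$ at $1/d_i$, values $g_{i+1}$ at $(n/K)^2$ (indices modulo $n$), and values all other goods at zero. Exactly two allocations have positive welfare, and both are EFX$_0$. Their sums of $p$-th powers are $\sum_i\sqrt{d_i}$ and $K$, and the smaller sum gives the larger welfare. A tie is possible only if every $d_i$ is a square, in which case the sums can be compared directly. Hence finding an optimal allocation decides whether $\sum_i\sqrt{d_i}\le K$. Doing so in polynomially many bit operations is a long-standing open problem \citep[see][]{Elder26}.
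\end{example}

\subsection{Optimization among EFX Allocations}
The second theorem contains Theorems~3.5 and 3.6 of \citet{LNT26}.

\begin{theorem}\label{thm:opt}
Fix an integer $c\le3$, and consider instances with $m=n+c$. Computing an allocation that maximizes $W_p$ among the fair allocations is
\begin{enumerate}[(i)]
\item strongly NP-hard for every fixed $p\in(0,1]$;
\item possible in polynomial time for every fixed $p\le0$ (under the arithmetic convention).
\end{enumerate}
\end{theorem}

The algorithm returns the best fair allocation that is spread. One always exists, so instances with optimal welfare zero are handled by the same search as all others.

\section{Other Settings}\label{sec:other}
The search over spread allocations works for every $p\le1$ and every $c$. It therefore applies whenever the remaining allocations can be ignored. Two such situations give Theorems~6.1 and 6.2 of \citet{LNT26}.

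\begin{theorem}\label{thm:other}
The following hold under the arithmetic convention.
\begin{enumerate}[(i)]
\item Fix $p\le1$ and $c\le3$. If every agent values every good positively, an allocation maximizing $W_p$ among the fair allocations can be computed in polynomial time.
\item Fix $p\le0$, and let $c$ be arbitrary. If the global optimum is positive, one can find a fair, globally optimal allocation, or determine that there is none, in time $m^{2c}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}

\section{Conclusion}
The dichotomy at $p=0$ comes down to whether the objective tolerates empty bundles. If it does, a small surplus is no real restriction, and a known hard instance carries over. If it does not, there are few ways to form the bundles, and a matching assigns them. On the algorithmic side, the bound $c\le3$ serves only to guarantee a spread fair allocation. An EFX existence theorem for any larger constant surplus would therefore extend both algorithms without change.

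\clearpage
\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorems~\ref{thm:compat}(i) and \ref{thm:opt}(i)}
In \textsc{3-Partition}, we are given $3q$ integers strictly between $T/4$ and $T/2$ with total $qT$, and must split them into $q$ groups of sum $T$. Deciding whether this is possible is strongly NP-hard \citep{GJ79}. Assume $q\ge2$, and divide the integers by $T$ to obtain positive numbers $a_1,\dots,a_{3q}$ with total $q$.

Let $L=q^d$, where the integer $d$ depends only on $p$ and is large enough that $(2L)^p>L^p+q+2$ for all $q\ge2$. Take $m=3q+2$ goods and $n=m-c\ge q+1$ agents, with the following values.
\[
\begin{array}{l|ccc}
 & g_j\ (1\le j\le 3q) & x & y\\\hline
\text{agents }1,\dots,q & a_j & 1 & 1\\
\text{agent }q+1 & 0 & L & L\\
\text{all other agents} & 0&0&0
\end{array}
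\]
Multiplied by $T$, these values are integers bounded by a polynomial in $q$ and $T$.

Suppose an allocation $\mathcal A$ gives agent $q+1$ exactly $k$ of the goods $x,y$. The utilities of agents $1,\dots,q$ then total at most $q+2-k$. Since $u^p\le1+p(u-1)$ for $u\ge0$,
\begin{equation}\label{eq:tangent}
\sum_{i\in N}v_i(A_i)^p\ \le\ (kL)^p+q+p(2-k).
\end{equation}
For $k\le1$ the right side is below $(2L)^p$, while for $k=2$ the left side is at least $(2L)^p$. So every globally optimal allocation has $k=2$, and the left side of \eqref{eq:tangent} never exceeds $(2L)^p+q$.

Given a solution of \textsc{3-Partition}, give its groups to agents $1,\dots,q$ and give $\{x,y\}$ to agent $q+1$. This attains $(2L)^p+q$, so it is globally optimal. It is also EFX$_0$: the only envy is that of agents $1,\dots,q$ toward $\{x,y\}$, and removing either good ends it.

Conversely, let $\mathcal A$ be globally optimal and EFX. Then $x,y\in A_{q+1}$, so $v_i(A_i)\ge v_i(A_{q+1}\setminus\{x\})\ge1$ for every $i\le q$. As the $a_j$ total $q$, the bundles $A_1,\dots,A_q$ form a solution. This proves Theorem~\ref{thm:compat}(i).

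Finally, if a solution exists, then every best fair allocation is globally optimal, so its first $q$ bundles form a solution. Computing a best fair allocation and inspecting these bundles therefore decides \textsc{3-Partition}. This proves Theorem~\ref{thm:opt}(i). \qed

\subsection{Proof of Theorems~\ref{thm:compat}(ii) and \ref{thm:opt}(ii)}
We use two lemmas. The first is the whole algorithm.

\begin{lemma}\label{lem:match}
Fix $p\le1$, and let $\mathcal F$ be either the set of all allocations or the set of fair allocations. One can find a spread member of $\mathcal F$ with the largest $W_p$, or determine that $\mathcal F$ has no spread member, in time $m^{2\max\{c,0\}}$ times a polynomial in the input size (under the arithmetic convention).
\end{lemma}

\begin{proof}
If $c\le0$, the bundles of a spread allocation are the $m$ singletons and $n-m$ empty sets. If $c>0$, they arise from the $m$ singletons by merging two bundles $c$ times, which can be done in at most $m^{2c}$ ways. It thus suffices to find the best assignment of one fixed list of bundles $B_1,\dots,B_n$.

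Form a bipartite graph between agents and bundles. If $\mathcal F$ is the set of all allocations, include every edge. Otherwise, join $i$ to $B_j$ when
\[
v_i(B_j)\ge v_i(B_k\setminus\{g\})\qquad\text{for all $k$ and all $g\in B_k$},
\]
where for EFX only goods with $v_i(g)>0$ are considered. By definition, the perfect matchings are exactly the members of $\mathcal F$ with these bundles. If there is no perfect matching, discard the list.

If $p\le0$, delete the edges with $v_i(B_j)=0$. Should this destroy all perfect matchings, they all had welfare zero, and any one of them is best. In every other case, take a maximum-weight perfect matching, where an edge with $v_i(B_j)=u$ weighs $u^p$, $\log u$, or $-u^p$ according as $p>0$, $p=0$, or $p<0$. For $p=-\infty$, instead try each edge value as a threshold, and use the largest threshold for which the edges of at least that value contain a perfect matching.
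\end{proof}

The second lemma is the existence theorem of \citet{Mahara24} with spread bundles. We prove it in Appendix~\ref{app:exist}.

\begin{lemma}\label{lem:exist}
If $m\le n+3$, some spread allocation is EFX$_0$.
\end{lemma}

Now let $p\le0$. Use Lemma~\ref{lem:match} to compute a best spread allocation $\mathcal A^*$ and a best spread fair allocation $\mathcal A$. The latter exists by Lemma~\ref{lem:exist}. An allocation that is not spread has an empty bundle, and hence welfare zero. So $\mathcal A^*$ is globally optimal and $\mathcal A$ is best among all fair allocations, which proves Theorem~\ref{thm:opt}(ii).

A fair, globally optimal allocation exists exactly when $W_p(\mathcal A)=W_p(\mathcal A^*)$, and then $\mathcal A$ is one. If $m\le n$, no bundle of $\mathcal A^*$ has more than one good, so $\mathcal A^*$ is itself EFX$_0$. This proves Theorem~\ref{thm:compat}(ii). \qed

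\subsection{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
If $m\le n$, any spread allocation will do, so let $m>n$. Add $\varepsilon>0$ to every value $v_i(g)$. For small $\varepsilon$, all strict inequalities between bundle values survive, so an allocation that is EFX$_0$ after the change was EFX$_0$ before it. We may therefore assume that all values are positive. Every EFX$_0$ allocation is then spread, since an agent with nothing would envy a bundle of two or more goods even after a removal.

It remains to show that an EFX$_0$ allocation exists. This is Mahara's theorem, and a reader who takes it as given, as \citet{LNT26} do, may stop here. The rest of this subsection proves it.

\paragraph{An extremal partial allocation.}
Consider the EFX$_0$ partial allocations with no empty bundle; any $n$ distinct singletons form one. Among them, choose $\mathcal X$ with $(v_1(X_1),\dots,v_n(X_n))$ lexicographically largest. Suppose for contradiction that a good $g$ is unallocated.

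Say that $i$ \emph{envies} a set $S$ if $v_i(S)>v_i(X_i)$, and call $S$ \emph{safe} if nobody envies a proper subset of $S$. Every $X_i$ is safe. Every envied set contains a nonempty safe envied set, namely an inclusion-minimal envied subset. If all bundles of a partial allocation are safe, then each agent who is at least as well off as in $\mathcal X$ meets her EFX$_0$ conditions. Hence there is no \emph{improvement}, by which we mean a partial allocation into nonempty safe bundles in which somebody gains and nobody loses relative to $\mathcal X$.

Draw an arc $i\to j$ when $i$ envies $X_j$. This graph is acyclic, as passing bundles around a cycle would be an improvement. So every agent is reachable from a \emph{source}, an agent whose bundle nobody envies.

A \emph{path from $a$ to a set $Z$} is a directed path, possibly with just one vertex, from agent $a$ to an agent who envies $Z$. To \emph{shift} along it, release $X_a$, give $Z$ to the last agent, and give every other agent on the path her successor's old bundle. Everyone on the path gains. Since there is no improvement,
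\begin{equation}\label{eq:nopath}
\text{no agent $a$ has a path to a safe set $Z\subseteq X_a\cup\{g\}$.}
\end{equation}
In particular, nobody envies the safe set $\{g\}$. It follows that every source $a$ holds at least two goods. Otherwise $X_a\cup\{g\}$ would be safe and envied by $a$, contrary to \eqref{eq:nopath}.

\paragraph{Two disjoint envied sets.}
Let $s$ be the source with the largest index. She envies $X_s\cup\{g\}$, so this set contains a safe envied set $Z$. By \eqref{eq:nopath}, $Z$ omits some good $h\in X_s\cup\{g\}$. Take a path $P$ from a source $r$ to $Z$. By \eqref{eq:nopath} again, no agent on $P$ is reachable from $s$. In particular $r\ne s$, so $r<s$.

At most $n+2$ goods are allocated, and $r$ and $s$ hold at least two each. So every other agent holds exactly one good, and $r$ and $s$ are the only sources.

Agent $r$ envies $X_r\cup\{h\}$, so this set contains a safe envied set $Z'$. By the choice of $h$, the sets $Z$ and $Z'$ are disjoint subsets of $X_r\cup X_s\cup\{g\}$. Take a path $P'$ from a source to $Z'$.

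\medskip\noindent\textbf{Case 1: $P'$ starts at $s$.}
Then $P$ and $P'$ share no agent, and shifting along both is an improvement. This is a contradiction.

\medskip\noindent\textbf{Case 2: $P'$ starts at $r$.}
Then the source $s$ lies on neither path. Let $s$ give up $X_s$ and take whichever of $Z,Z'$ she prefers, and shift along the path from $r$ to the other set. The new bundles are $Z$, $Z'$, and $n-2$ singletons, all nonempty and safe. No agent other than $s$ loses, so all those agents meet their EFX$_0$ conditions. Agent $s$ meets hers because she chose between $Z$ and $Z'$, and singletons impose no condition. Since $r$ gains and only $s>r$ can lose, the utility vector has increased lexicographically. This contradicts the choice of $\mathcal X$.

\medskip
Hence $\mathcal X$ allocates every good. \qed

\section{Omitted Proofs in Section~\ref{sec:other}}

\subsection{Proof of Theorem~\ref{thm:other}}
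(i) An allocation that is not spread has both an empty bundle and a bundle with at least two goods. With positive values, it is therefore not EFX. So all fair allocations are spread, one exists by Lemma~\ref{lem:exist}, and Lemma~\ref{lem:match} finds the best.

(ii) If the global optimum is positive, no globally optimal allocation has an empty bundle. Thus $c\ge0$, and all globally optimal allocations are spread. Run Lemma~\ref{lem:match} with and without the fairness requirement. If the fair run returns an allocation with the same welfare as the unrestricted run, output it. Otherwise, no globally optimal allocation is fair. \qed

\end{document}
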